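\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Fn}[1]{\lVert #1\rVert_F}

\title{Trading the growth factor for degree\\ in fast matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, in the standard model of rounding, the loss of accuracy of fast matrix multiplication can be removed by giving up bilinearity. Fix $a\ge0$ and a rational scheme of exponent $\tau$. We build a straight-line program of $O(n^\tau\log^3n)$ additions, subtractions and multiplications that computes $AB$ exactly in the absence of rounding. For entries in $[-1,1]$ and any machine precision $\eps\le c/\log^2n$, its entrywise error is $O(\eps)(|A||B|+n^{-a})$, with an absolute constant. It uses no comparison and no error-free transformation.

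We then prove that high degree is unavoidable. A program of degree $D$ with first-order Frobenius error $K\eps$ on the unit balls needs $\Omega(n^3/(KD^4))$ multiplications. Up to the same factor $KD^4$, it also obeys the Hong--Kung communication bound. Polynomial degree is thus necessary for classical accuracy at a subcubic exponent, and we show that it is sufficient when $\eps$ is polynomially small.
\end{abstract}

\section{Introduction}

The error bounds of fast matrix multiplication contain a power of the dimension which the classical product, summed with care, does not have. Much work has gone into lowering this power. In this paper we remove it, at every exponent above the matrix multiplication exponent $\omega$, and we identify what has to be given up in exchange.

Brent~\cite{Brent} analysed Strassen's algorithm, and Bini and Lotti~\cite{BL} treated general bilinear schemes. Demmel, Dumitriu, Holtz and Kleinberg~\cite{DDHK} showed that every exponent above $\omega$ is reached with an error $n^{O(1)}\eps$, where the power depends on the scheme. This power is governed by a \emph{growth factor}~\cite{BBDLS,DL}. Our starting point is the work of Dumas, Pernet and Sedoglavic~\cite{DPS}, who unify these bounds and reduce the growth factor along the isotropy orbit of a scheme; see also~\cite{DPS48}. Their aim is an algorithm that is both fast and accurate. It leads to the question whether the two requirements conflict at all in their model of rounding.

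Miller~\cite{Miller} proved that they do in one sense: with the operations $+,-,\times$, an entrywise bound proportional to $|A||B|$ requires $n^3$ multiplications. This theorem underlies the current grading of BLAS accuracy~\cite{Grade}. On IEEE hardware one can gain precision through error-free transformations~\cite{Dekker,Ozaki}. These rely on the discreteness of floating-point numbers and are not available in the standard model, where even $x+y+z$ cannot be evaluated with small relative error~\cite{DDH}. Exact comparisons would also give access to digits. We use neither device.

\paragraph{Contributions}
\begin{itemize}
\item For entries in $[-1,1]$, Miller's obstruction disappears once a term $\eta$ is added to $|A||B|$. Every rational scheme yields an exact straight-line program with entrywise error $O(\eps)(|A||B|+\eta)$. The overhead is $O(\log^3(n/\eta))$, and the bound holds for all $\eps\le c/\log^2(n/\eta)$, with no neglected higher-order term (Theorem~\ref{thm:main}).
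\item With two square roots and two divisions for scaling, and $\eps\le c/\log^2n$, the Frobenius error is $O(\eps)\Fn A\Fn B$ for all nonzero inputs (Corollary~\ref{cor:norm}). This holds at every exponent above $\omega$, hence above $9/4$ by~\cite{OpenAI}.
\item For programs over $+,-,\times$ of bounded degree, classical normwise accuracy alone forces the classical arithmetic and communication costs (Theorem~\ref{thm:lower}). The bounds of~\cite{HK,ITT,BDHS} assume instead that the computation has a prescribed form.
\item To first order in $\eps$, degree $n^{\Theta(1)}$ is necessary and sufficient for classical accuracy at a fixed exponent in $(\omega,3)$ (Corollary~\ref{cor:degree}).
\end{itemize}

The idea is to store a number as the mean of a random variable concentrated on a very short interval. The program is deterministic and only manipulates the probabilities. These can be computed without subtraction, hence with small relative errors. Such errors move the mean by roughly $\eps$ times the length of the interval, and not by $\eps$ times the number.

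Several ingredients are borrowed. Gray codes confine undecided bits in~\cite{FFL}. We sharpen probabilities by von Neumann's majority iteration~\cite{vN}, expand squares in tent maps as in~\cite{Yar}, and use compensated summation~\cite{Kahan}. The lower bounds combine Strassen's extraction of the bilinear part~\cite{Str}, the pairing behind the nuclear norm of matrix multiplication~\cite{Derksen}, and the segments of~\cite{HK,ITT}. Liu~\cite{Liu} proves related precision bounds for a fixed number of products.

\paragraph{Paper organization}
Section~\ref{sec:rep} presents the model and our representation of numbers. Section~\ref{sec:ops} bounds the errors of the operations on this representation. Section~\ref{sec:mm} applies them to matrix products, and Section~\ref{sec:lower} proves the lower bounds.

\section{A representation of numbers by probabilities}\label{sec:rep}

\subsection{Programs and rounding errors}

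A \emph{program} is a straight-line program with gates $+,-,\times$, applied to inputs and exact real constants. We use the standard model~\cite{Higham}: each gate returns its exact result multiplied by $1+\delta$, where $|\delta|\le\eps$ and the $\delta$'s are otherwise arbitrary. There is no overflow or underflow. Our programs do not depend on $\eps$.

Inputs have degree $1$ and constants have degree $0$. The gates $\pm$ take the maximum of the degrees of their operands, and $\times$ takes their sum. The \emph{degree} of a program is the largest degree of an output. Absolute values and inequalities between matrices or vectors are entrywise.

Until the end of Section~\ref{sec:mm}, $k\ge4$ is a power of two and
\[
h=2^{-k},\qquad \eps\le c_0/k^2,
\]
where $c_0>0$ is a sufficiently small absolute constant. In Sections~\ref{sec:rep} and~\ref{sec:ops} all implied constants are absolute. We often use the following fact. If a computation only adds and multiplies nonnegative numbers, and each monomial of its expansion collects $O(k)$ factors $1+O(\eps)$, then its relative error is $O(k\eps)$.

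\subsection{Random Gray words}

A \emph{coin} is a pair of stored numbers $\hat p,\hat q\ge0$ with $|\hat p+\hat q-1|\le5\eps$. It describes a random sign, equal to $+1$ with probability $p=\hat p/(\hat p+\hat q)$ and to $-1$ with probability $q=1-p$. We put $\sigma=p-q$. The numbers $p,q$ serve only in the analysis. Programs use $\hat p,\hat q$ in their place, at the cost of a relative error $O(\eps)$.

A nonnegative pair with sum $s=1+O(k\eps)$ is \emph{normalized} by multiplying both entries by $2-s$. The computed result is a coin, since its sum differs from $1$ by at most $(s-1)^2+4\eps$.

\begin{definition}
A \emph{word} $w$ is a list of $\ell\le k$ coins. With independent signs $s_1,\dots,s_\ell$ drawn from these coins, set
\[
Z_w=\sum_{j=1}^{\ell}2^{-j}s_1\cdots s_j,\qquad \mu(w)=\E Z_w,\qquad \rho(w)=\E|Z_w-\mu(w)|.
\]
A \emph{record} $R=(w,e)$ consists of a word and a stored number $e$, its remainder. Its \emph{value} is $\val R=\mu(w)+e$ and its \emph{width} is $\rho(w)+|e|$.
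\end{definition}

Let $w^{(j)}$ be the word $w$ without its first $j$ coins. Write $Z^{(j)}$ for its random variable, $\mu_j$ for its mean, and $Y_j=(1+\mu_j)/2$. Since $Z^{(j-1)}=s_j(1+Z^{(j)})/2$ and $Z^{(\ell)}=0$, we have
\begin{equation}\label{eq:rec}
\mu_{j-1}=\sigma_jY_j,\qquad
\begin{bmatrix}Y_{j-1}\\1-Y_{j-1}\end{bmatrix}
=T_j\begin{bmatrix}Y_j\\1-Y_j\end{bmatrix},\qquad
T_j=\begin{bmatrix}p_j&1/2\\q_j&1/2\end{bmatrix}.
\end{equation}
The first recurrence is a contraction, so it computes every $\mu_j$ and $Y_j$ with absolute error $O(\eps)$. The second has no subtraction, so it computes every $Y_j$ with relative error $O(k\eps)$.

Note also that $Z^{(j)}=2|Z^{(j-1)}|-1$. Hence $Z^{(j)}$ is a $2^j$-Lipschitz function of $Z_w$, and
\begin{equation}\label{eq:tail}
\rho(w^{(j)})\le2^{j+1}\rho(w).
\end{equation}

The signs form a Gray code for $Z_w$. The next lemma shows that the distance to a fixed point is comparable to a sum in which each term involves only one sign.

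\begin{lemma}\label{lem:gray}
Let $x\in[-1,1]$, $x_0=x$ and $x_j=2|x_{j-1}|-1$. For $z=\sum_{j=1}^k2^{-j}s_1\cdots s_j$ with $s_j=\pm1$, put
\[
G(z,x)=\sum_{j\in J}2^{1-j}|x_{j-1}|,\qquad J=\{j: s_jx_{j-1}<0\}.
\]
Then $|z-x|\le h+2G(z,x)$ and $G(z,x)\le5|z-x|$.
\end{lemma}

\begin{proof}
Define $z_j$ from $z$ by the same iteration. Then $z_{j-1}=s_j(1+z_j)/2$ and $z_k=0$, so
\[
z_{j-1}-x_{j-1}=s_j(z_j-x_j)/2+\bigl(s_j|x_{j-1}|-x_{j-1}\bigr).
\]
The last bracket has modulus $2|x_{j-1}|$ if $j\in J$ and is zero otherwise. This gives the first inequality.

Let $\Delta=|z-x|$. For $j\in J$ we have $|x_{j-1}|\le|z_{j-1}-x_{j-1}|\le2^{j-1}\Delta$. So the least index $i\in J$ contributes at most $\Delta$ to $G$. The iteration is $2$-Lipschitz and sends $0$ to $-1,1,1,\dots$. Any other $j\in J$ therefore satisfies
\[
2^{j-1}\Delta\ge|x_{j-1}|\ge1-2^{j-i}|x_{i-1}|\ge1-2^{j-1}\Delta .
\]
Thus $2^{1-j}\le2\Delta$, and these indices contribute at most $4\Delta$ together.
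\end{proof}

\begin{lemma}\label{lem:square}
For a word $w$ of length $k$,
\[
\mu(w)^2=\sum_{j=1}^k4^{-j}(1+2\mu_j)-V(w),\qquad V(w)=\sum_{j=1}^k4^{2-j}p_jq_jY_j^2 .
\]
Moreover $\rho(w)^2\le V(w)\le2\rho(w)$, and $V(w)$ is computed in $O(k)$ operations with relative error $O(k\eps)$.
\end{lemma}

\begin{proof}
Since $\sigma_j^2=1-4p_jq_j$, we have $\mu_{j-1}^2=(1+2\mu_j+\mu_j^2)/4-4p_jq_jY_j^2$. Unrolling gives the identity. In the same way $Z_w^2=\sum_j4^{-j}(1+2Z^{(j)})$. So $V(w)$ is the variance of $Z_w$, which lies between $\rho^2$ and $2\rho$ because $|Z_w-\mu|\le2$. For the last claim, use the second recurrence in~\eqref{eq:rec}.
\end{proof}

\section{Bounds on the accuracy of operations on records}\label{sec:ops}

\subsection{Linear combinations}

Let $\Lambda=\{0\}\cup\{\pm2^{-\nu}:0\le\nu\le2k\}$.

\begin{lemma}\label{lem:bits}
Let $Z_1,Z_2,Z_3$ be independent variables described by three words. Fix $\lambda_1,\lambda_2,\lambda_3\in\Lambda$ and $\lambda_0\in\{0,1\}$. Put $S=\lambda_0+\sum_i\lambda_iZ_i$ and $N=2^{3k}S$, which is an integer.
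\begin{enumerate}
\item The probability that one or two given bits of $N\bmod2^{3k+3}$ have given values is computed in $O(k)$ operations with relative error $O(k\eps)$.
\item The mean $\E S$ is computed in $O(k^2)$ operations with error $O(k\eps)\,\E|S|$.
\end{enumerate}
Both programs have degree $O(k)$.
\end{lemma}

\begin{proof}
In each word write $s_1\cdots s_j=2d_j-1$ with $d_j\in\{0,1\}$, and put $d_0=1$. The probability of a sequence of digits is the product over $j$ of $p_j$ if $d_j=d_{j-1}$ and of $q_j$ otherwise. The integer $N$ is a constant plus terms $\pm2^\nu d_j$, and the digits of one word occupy consecutive positions $\nu$.

Perform this addition column by column, starting from $\nu=0$. The carry stays in $[-4,4]$. Take as state the carry and the last digit read in each word. There are boundedly many states. The weight of a state after a column is a sum of previous weights, each multiplied by boundedly many $p_j,q_j$. We omit the transitions that contradict a prescribed bit. The sum of the final weights is the required probability, and no subtraction has been used.

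As $|N|<2^{3k+2}$, we have $N\ge0$ exactly when bit $3k+2$ is zero. Thus
\[
\E\max(N,0)=\sum_{\nu<3k+2}2^\nu\Pr[\text{bit $\nu$ is $1$ and bit $3k+2$ is $0$}]
\]
is computed with relative error $O(k\eps)$. The same construction applies to $-N$. Subtracting the two results and rescaling proves the second claim.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $R_1,R_2$ be records of widths $W_1,W_2$. Fix $\lambda_1,\lambda_2\in\Lambda$ of modulus at most $1/2$, and put $W=|\lambda_1|W_1+|\lambda_2|W_2+h$. In $O(k^2)$ operations one computes a record of width $O(W)$ and value
\[
\lambda_1\val R_1+\lambda_2\val R_2+O(k\eps W).
\]
Its word has length $k$.
\end{lemma}

\begin{proof}
Write $R_i=(w_i,e_i)$. Let $S=\lambda_1Z_{w_1}+\lambda_2Z_{w_2}\in(-1,1)$, with independent variables even if the two words coincide, and let $x=\E S$. Let $d_1,\dots,d_k$ be the first binary digits of $(1+S)/2$. Then $Z^*=\sum_j2^{-j}(2d_j-1)$ satisfies $|Z^*-S|\le h$. Its $j$th sign is $+1$ exactly when $d_j=d_{j-1}$, where $d_0=1$.

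Compute both probabilities of each sign of $Z^*$ by Lemma~\ref{lem:bits}, and normalize them. This gives a word $w$ whose probabilities are at most twice those of $Z^*$. The signs of $Z^*$ need not be independent, but the expectation of $G(\cdot,x)$ depends only on their individual laws. Lemma~\ref{lem:gray} therefore gives
\begin{equation}\label{eq:close}
\E|Z_w-x|\le h+4\,\E G(Z^*,x)\le h+20\,\E|Z^*-x|=O(W).
\end{equation}
It follows that $\rho(w)=O(W)$, and that $\E|S-Z_w|=O(W)$ when $Z_w$ is independent of $S$. By Lemma~\ref{lem:bits}, the number $\xi=\E(S-Z_w)=O(W)$ is computed with error $O(k\eps W)$. Return $(w,\lambda_1e_1+\lambda_2e_2+\xi)$.
\end{proof}

\subsection{Products}

\begin{lemma}\label{lem:prod}
Let two records have values $a,b$ and widths at most $W$, where $h\le W\le1$. In $O(k^3)$ operations one computes a record of width at most $k^{O(1)}W$ whose value is within $k^{O(1)}\eps W$ of $ab/k$.
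\end{lemma}

\begin{proof}
Lemma~\ref{lem:lin} gives records $(w_\pm,e_\pm)$ of width $O(W)$ and values $m_\pm=(a\pm b)/2+O(k\eps W)$. Since $|a|,|b|\le2$, we have $m_+^2-m_-^2=ab+O(k\eps W)$. By Lemma~\ref{lem:square},
\[
m_+^2-m_-^2=\sum_{j=1}^k2^{1-2j}\bigl(\mu(w_+^{(j)})-\mu(w_-^{(j)})\bigr)+f_+-f_-,
\]
where $f_\pm=e_\pm(2\mu(w_\pm)+e_\pm)-V(w_\pm)$. The numbers $f_\pm$ are $O(W)$, and they are computed directly with error $O(k\eps W)$.

For each $j$, apply Lemma~\ref{lem:lin} to the records $(w_\pm^{(j)},0)$ with coefficients $\pm2^{1-2j}$. By~\eqref{eq:tail} each result has width $O(W)$. Average these $k$ records along a binary tree, again by Lemma~\ref{lem:lin}. Each of the $\log_2k$ levels multiplies the bound on the widths by a constant. So the widths stay below $k^{O(1)}W$ and the total error stays below $k^{O(1)}\eps W$. Finally add $(f_+-f_-)/k$ to the remainder.
\end{proof}

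\subsection{Decoding}

\begin{lemma}\label{lem:dec}
Let $R$ be a record of width $W$ whose word has length $k$. Then $\val R$ is computed in $O(k)$ operations, and degree $O(k)$, with error $O(\eps)(|\val R|+W)$.
\end{lemma}

\begin{proof}
We have $\val R=\sigma_1Y_1+e$ and $Y_1=\E|Z_w|\le|\val R|+W$. It suffices to compute $Y_1$ with relative error $O(\eps)$. Put $\pi_2=p_2$, and $\pi_j=q_j$ for $j\ge3$. By~\eqref{eq:rec},
\[
Y_1=h+\sum_{j=2}^k2^{2-j}\pi_jY_j .
\]
If $|Z_w|<1/2$ then $s_2=-1$. If $j\ge3$ and $|Z_w|<2^{1-j}$, then $Z^{(j-1)}=1-2^{j-1}|Z_w|>0$ and $s_j=+1$. So the event of probability $\pi_j$ forces $|Z_w|\ge2^{1-j}$. Summing a geometric series and taking expectations gives $\sum_j2^{2-j}\pi_j\le4Y_1$. Since the $Y_j$ are available with absolute error $O(\eps)$, we obtain computed terms $t_1,\dots,t_k$ with total error $O(\eps)Y_1$.

Let $S_0=0,S_1,\dots,S_k$ be their computed partial sums. The numbers $\gamma_i=t_i-(S_i-S_{i-1})$ are $O(\eps Y_1)$, and $\sum_it_i=S_k+\sum_i\gamma_i$. Evaluating $\gamma_i$ as written makes an error $O(\eps)(|t_i|+\eps Y_1)$. Adding the computed $\gamma_i$ to each other makes an error $O(k^2\eps^2Y_1)$. One last addition to $S_k$ gives $Y_1$ with relative error $O(\eps+k^2\eps^2)=O(\eps)$.
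\end{proof}

\subsection{Encoding}

A program is continuous, so it cannot decide signs near zero. We only ask that it decide them outside a very small interval. Put $\theta=h^4$.

\begin{lemma}\label{lem:sign}
A program of size $O(k)$ and degree $2^{O(k)}$ maps every $x\in[-2,2]$ to a coin. If $|x|\ge\theta$, the sign opposite to that of $x$ has probability at most $\theta$.
\end{lemma}

\begin{proof}
Start from $t=x/2$ and iterate $t\mapsto t(3-t^2)/2$. Each step has relative error $O(\eps)$, preserves the sign, and keeps $|t|\le1+O(\eps)$. It multiplies $|t|$ by at least $5/4$ while $|t|\le1/2$, and it preserves $|t|\ge1/2$. If $|x|\ge\theta$, then $O(k)$ steps give $|t|\ge1/2$.

Now start from the pair $((2+t)/4,(2-t)/4)$ and iterate
\[
(p,q)\mapsto\bigl(p^2(p+3q),\,q^2(q+3p)\bigr),
\]
normalizing after each step. This is legitimate because the new sum is $(p+q)^3(1+O(\eps))$. If $|t|\ge1/2$, the ratio $r$ of the wrong entry to the right one starts below $2/3$. Each step multiplies it by $(1+O(\eps))\,r(r+3)/(1+3r)\le9/10$. So $O(k)$ steps suffice.
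\end{proof}

\begin{lemma}\label{lem:enc0}
A program of size $O(k^2)$ maps every $x\in[-1,1]$ to a record of width $O(kh)$ and value $x+O(k\eps)(|x|+h)$. Its word has length $k$.
\end{lemma}

\begin{proof}
We follow the iteration $x\mapsto2|x|-1$ while storing the distances to both ends of the interval. Start from $x_0=x$, $y_0=(1+x)/2$ and $z_0=(1-x)/2$. For $j=1,\dots,k$, obtain the $j$th coin from $x_{j-1}$ by Lemma~\ref{lem:sign}, and compute
\[
y_j=\sigma_jx_{j-1},\qquad z_j=2(q_jy_{j-1}+p_jz_{j-1}),\qquad x_j=y_j-z_j .
\]
Below, $x_j,y_j,z_j$ denote the computed numbers, and $v_j=(y_j,z_j)^{\mathsf T}$. Return the word $w$ formed by the coins, with the remainder $e_0$ given by
\[
e_k=x_k,\qquad e_{j-1}=\sigma_je_j/2+4p_jq_jx_{j-1}.
\]

\emph{Sizes.} By induction, $y_j+z_j=1+O((j+1)\eps)$ and $y_j,z_j\ge-3^j\theta\ge-h^2$. Indeed, an exact step preserves the sum. Moreover $y_j\ge0$ unless $|x_{j-1}|<\theta$, and the formula for $z_j$ at most triples a negative lower bound. In particular $|x_j|\le2$, as Lemma~\ref{lem:sign} requires. That lemma gives
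\[
p_jq_j|x_{j-1}|\le2\theta,\qquad |x_{j-1}|\le2|y_j|+\theta .
\]
Thus $e_j=O(2^{j-k})$. The recurrence computes $e_0$ with error $O(k\eps h)$, so we may treat the $e_j$ as exact.

\emph{One step.} Put $\bar v_j=|v_j|+h^2(1,1)^{\mathsf T}$ and $u=(1,-1)^{\mathsf T}$. For $j\ge2$, let
\[
v_j^*=\bigl(\sigma_j(y_{j-1}-z_{j-1}),\ 2(q_jy_{j-1}+p_jz_{j-1})\bigr)^{\mathsf T}.
\]
The two entries of $\Delta_j=v_j^*-v_j$ are $O(\eps)|x_{j-1}|$ and $O(\eps)(q_j|y_{j-1}|+p_j|z_{j-1}|)$. By the size estimates, $|\Delta_j|\le O(\eps)\bar v_j$. Direct expansion gives
\begin{equation}\label{eq:step}
v_{j-1}=T_j(v_j+\Delta_j)+2p_jq_j(y_{j-1}-z_{j-1})\,u .
\end{equation}
Hence $(1-O(\eps))\,T_j\bar v_j\le\bar v_{j-1}+O(h^2)$. The matrices $T_j$ are nonnegative with column sums $1$, so
\begin{equation}\label{eq:pos}
T_{i+1}\cdots T_j\,\bar v_j\le2\bar v_i+O(kh^2)\qquad(1\le i<j\le k).
\end{equation}

\emph{All steps.} Unroll~\eqref{eq:step} from $k$ down to $i\ge1$. Use~\eqref{eq:rec}, the relation $T_ju=\sigma_ju/2$, and
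\[
v_k=(y_k+z_k)\bigl(\tfrac12,\tfrac12\bigr)^{\mathsf T}+\tfrac12(y_k-z_k)\,u .
\]
Bound the terms containing $\Delta_j$ by~\eqref{eq:pos}. The first coordinate reads
\[
y_i=Y_i+e_i/2+O(k\eps)\bigl(|y_i|+Y_i+2^{i-k}\bigr).
\]
As $k\eps$ is small, this implies
\begin{equation}\label{eq:y}
Y_i=O(|y_i|+2^{i-k}),\qquad y_i=Y_i+e_i/2+O(k\eps)(|y_i|+2^{i-k}).
\end{equation}
Now $|y_1|\le2|x|$ and $x=\sigma_1y_1+4p_1q_1x+O(\eps)|x|$. Taking $i=1$ in~\eqref{eq:y} gives $x=\mu(w)+e_0+O(k\eps)(|x|+h)$.

Finally, for each $j$, either $p_jq_j\le\theta$ or $|y_j|\le2\theta$. In the second case $Y_j=O(2^{j-k})$ by~\eqref{eq:y}. Lemma~\ref{lem:square} then gives $\rho(w)^2\le V(w)=O(kh^2)$.
\end{proof}

One step of refinement removes the factor $k$ from the relative error.

\begin{corollary}\label{cor:enc}
A program of size $O(k^2)$ maps every $x\in[-1,1]$ to a record of width $O(kh)$ and value $x/2+O(\eps)(|x|+k^2h)$.
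\end{corollary}

\begin{proof}
Encode $x$ as $R_1$ by Lemma~\ref{lem:enc0}. Decode $R_1$ and subtract the result from $x$. This gives
\[
x'=x-\val R_1+O(\eps)(|x|+kh),\qquad |x'|=O(k\eps)(|x|+h)\le1 .
\]
Encode $x'$ as $R_2$. The error is $O(k\eps)(|x'|+h)=O(\eps)(|x|+kh)$, because $k^2\eps\le1$. Average $R_1$ and $R_2$ by Lemma~\ref{lem:lin}.
\end{proof}

\section{Fast and accurate matrix products}\label{sec:mm}

\subsection{Removing the growth factor}

\begin{theorem}\label{thm:main}
Fix a bilinear scheme with rational coefficients that multiplies $m\times m$ matrices, $m\ge2$, with $r$ products. Let $\tau=\log_mr$. There is $c>0$ such that, for all $n\ge2$ and $\eta\in(0,1]$, some program of size $O(n^\tau\log^3(n/\eta))$ has the following property.

For all $A,B\in[-1,1]^{n\times n}$ and $0\le\eps\le c/\log^2(n/\eta)$, and for every computed output $\widehat C$, there are matrices $A',B'$ with
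\begin{equation}\label{eq:mixed}
|A'-A|\le C_0\eps|A|,\quad |B'-B|\le C_0\eps|B|,\quad
|\widehat C-A'B'|\le C_0\eps\bigl(|A'B'|+\eta\bigr).
\end{equation}
In particular the program computes $AB$ exactly when $\eps=0$, and in general
\begin{equation}\label{eq:forward}
|\widehat C-AB|\le C_1\eps\bigl(|A||B|+\eta\bigr).
\end{equation}
The constants $C_0,C_1$ are absolute. Only $c$ and the constant in the size depend on the scheme.
\end{theorem}

\begin{proof}
Clear the denominators of the scheme, and realize its three linear maps by layers of additions, subtractions and copies. Pad the matrices with zeros to the next power $n'$ of $m$, and apply the scheme recursively. Since $r>m^2$, this gives a layered program of size $O(n^\tau)$ and depth $d=O(\log n)$. It has one layer of products, and it computes a positive integer multiple of $AB$.

Halve the inputs, halve the result of every linear gate (copies included), and divide every product by $k$. The resulting program $P$ computes $\kappa AB$ for a known constant $\kappa\ge4^{-d-1}/k$.

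Run $P$ on records. Use Corollary~\ref{cor:enc} for the halved inputs, Lemma~\ref{lem:lin} for the linear gates and Lemma~\ref{lem:prod} for the products. Decode the outputs by Lemma~\ref{lem:dec} and multiply them by $1/\kappa$. The size is $O(n^\tau k^3)$.

Take for $k$ the least power of two above a sufficiently large absolute multiple of $d+\log(1/\eta)$. Then $k=O(\log(n/\eta))$, and $\eps\le c_0/k^2$ for a suitable $c$. Each linear layer multiplies the bound on the widths by a constant, and the layer of products multiplies it by $k^{O(1)}$. So all widths are at most
\[
W^*=k^{O(1)}2^{O(d)}h\le1 .
\]
Let $A''/2$ and $B''/2$ be the values of the input records. The values of the other records follow $P$ on $A'',B''$, with an additive error of at most $k^{O(1)}\eps W^*$ at each gate. The linear gates do not amplify the largest error. The products amplify it by at most a constant, since all values are at most $2$ in modulus. After decoding and rescaling, we obtain
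\[
|\widehat C-A''B''|\le O(\eps)|A''B''|+\eps\,k^{O(1)}2^{O(d)}h .
\]
By Corollary~\ref{cor:enc}, $A''=A'+O(\eps k^2h)$ for some $A'$ with $|A'-A|\le O(\eps)|A|$, and likewise for $B$. Hence $A''B''=A'B'+O(n'\eps k^2h)$. Also $n'\le2^d$, because an output depends on at least $n'$ inputs. Our choice of $k$ makes each term containing $h$ at most $\eps\eta$. This proves~\eqref{eq:mixed}, and~\eqref{eq:forward} follows.
\end{proof}

The exponent $\omega$ is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$~\cite[Ch.~15]{BCS}. Rational schemes therefore have exponents arbitrarily close to $\omega$.

\begin{corollary}\label{cor:norm}
Let $\tau>\omega$. There is an algorithm without branching, using $O(n^\tau)$ operations $+,-,\times$, two rounded square roots and two rounded divisions, such that
\[
|\widehat C-AB|\le O(\eps)\bigl(|A||B|+n^{-1}\Fn A\Fn B\bigr)
\]
for all nonzero real $A,B$ and all $\eps\le c_\tau/\log^2n$. In particular $\Fn{\widehat C-AB}=O(\eps)\Fn A\Fn B$. The constants in the error bounds are absolute.
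\end{corollary}

\begin{proof}
Compute $\alpha\approx2\Fn A$ and $\beta\approx2\Fn B$ by pairwise summation. Their relative error is $O(\eps\log n)\le1/4$. Apply Theorem~\ref{thm:main} to $\alpha^{-1}A$ and $\beta^{-1}B$, with $\eta=1/n$ and a scheme of exponent below $\tau$. Multiply the result by $\alpha\beta$. The same computed $\alpha,\beta$ are used both times, so scaling only adds entrywise relative errors $O(\eps)$.
\end{proof}

Table~\ref{tab} compares the resulting error factors with earlier ones. Its last row is optimal up to a constant, since the final rounding alone can cost this much.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Algorithm & Exponent & $(\max,\max)$ & $(F,F)$ & $(\max,F)$\\
\midrule
Classical, plain summation & $3$ & $n^2$ & $n$ & $n$\\
Strassen & $\log_27$ & $n^{3.59}$ & $n^{3.39}$ & $n^{2.78}$\\
Accurate $2\times2$ variant of~\cite{DPS} & $\log_27$ & $n^{4.13}$ & $n^{3.33}$ & $n^{2.58}$\\
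Corollary~\ref{cor:norm} & any $\tau>\omega$ & $n$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Orders of the error bounds, for pairs (norm of the error, norm of the inputs). The first three rows are from~\cite[Table~1]{DPS}.}\label{tab}
\end{table}

\subsection{A variant of polynomial degree}

The construction above nests many nonlinear steps. When $\eps$ is smaller, the words can instead be read off an ordinary run of the linear gates.

\begin{proposition}\label{prop:poly}
In Theorem~\ref{thm:main} the program can be chosen of degree at most $(n/\eta)^{c'}$, if the condition on $\eps$ is replaced by $\eps\le(\eta/n)^{c'}$. Here $c'$ depends only on the scheme.
\end{proposition}

\begin{proof}
We may assume $\eps\le2^{-Ck}$ for a large absolute constant $C$. We first describe a second way to attach a word to $x\in[-1,1]$. With $x_j$ as in Lemma~\ref{lem:gray}, put $u_j=\sin(\pi x_j/2)$. Then $u_j$ has the sign of $x_j$, and
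\[
|u_j|\ge|x_j|,\qquad u_j=2u_{j-1}^2-1 .
\]
Approximate $u_0$ by a Taylor polynomial of degree $O(k)$ and run this recurrence. Each step amplifies the error by at most $5$ and adds $O(\eps)$, so all $u_j$ with $j<k$ are obtained within $h/2$. Apply Lemma~\ref{lem:sign} to each of them. For the resulting word $w$, the $j$th sign is wrong with probability at most $h$ whenever $|x_{j-1}|\ge h$. Thus $\E G(Z_w,x)\le2h$, and $\E|Z_w-x|\le5h$ by Lemma~\ref{lem:gray}. This program has size $O(k^2)$ and degree $2^{O(k)}$.

Now let each record carry one more stored number, its \emph{shadow}, and modify the construction as follows.
\begin{itemize}
\item For an input $x$, the shadow is the computed $x/2$ and the word is the one attached to it. The remainder is the shadow minus the decoded mean of the word. By Lemma~\ref{lem:dec}, the bounds of Corollary~\ref{cor:enc} hold.
\item In Lemma~\ref{lem:lin}, the new shadow is the computed linear combination of the two old ones, and $w$ is the word attached to it.
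\item In Lemma~\ref{lem:prod}, the shadow of a tail $w_\pm^{(j)}$ is its mean, computed by~\eqref{eq:rec}.
\end{itemize}
The shadows of inputs and tails have modulus at most $1-h/2$. They pass through $O(k)$ rounded averages, so all shadows lie in $[-1,1]$.

In every use of Lemma~\ref{lem:lin}, an operand with shadow $\tilde x_i$ satisfies $|\lambda_i|\,\E|Z_{w_i}-\tilde x_i|=O(h)$; for tails this follows from~\eqref{eq:tail}. Hence the conclusion $\E|Z_w-x|=O(W)$ of~\eqref{eq:close} still holds. This was the only property of $w$ used there, so the error analysis is unchanged.

Before the products, shadows have degree $1$, so words and remainders have degree $2^{O(k)}$. Later shadows are linear combinations of means of tails and have degree $2^{O(k)}$. The same bound follows for the later words and remainders, and for the outputs.
\end{proof}

\section{Lower bounds on arithmetic and communication}\label{sec:lower}

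Consider any program that computes the $n\times n$ product exactly when $\eps=0$. We say that it has \emph{error constant} $K$ if, for each $A,B$ with $\Fn A,\Fn B\le1$,
\begin{equation}\label{eq:K}
\Fn{\widehat C-AB}\le K\eps+O(\eps^2).
\end{equation}
The bound is \emph{homogeneous} if it holds with $K\Fn A\Fn B$ in place of $K$.

For communication, the operands and the result of each gate must lie in a fast memory of $M$ numbers, and constants are free. Inputs start, and outputs end, in slow memory. Let $Q$ be the number of loads and stores. Recomputation is allowed, a recomputed value being a new gate.

\begin{lemma}\label{lem:factor}
Let $f,g$ be complex polynomials with $\deg(fg)\le D$, where $D\ge1$. Let $\nu$ be the average of the uniform probability measures on the circles $|z|=1/D$ and $|z|=3/D$. Then $|f'(0)g(0)|\le2D^2\int|fg|\,d\nu$.
\end{lemma}

\begin{proof}
We may assume $fg\ne0$. Then $f'g=\sum_\zeta fg/(z-\zeta)$, the sum being over the at most $D$ roots of $f$. For each $\zeta$, one of the two circles is at distance at least $1/D$ from $\zeta$. Apply the mean value property to the polynomial $fg/(z-\zeta)$ on that circle.
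\end{proof}

\begin{theorem}\label{thm:lower}
Let a program over $+,-,\times$ for the $n\times n$ product have degree $D$, error constant $K$, and $L$ multiplications. Put $K'=8e^6KD^4$. Then
\[
L\ge\frac{n^3}{2K'},\qquad Q\ge\frac{n^3}{K'\sqrt{8M}}-M .
\]
If the error bound is homogeneous, both inequalities hold with $K'=K$, whatever the degree.
\end{theorem}

\begin{proof}
\emph{A trilinear form for each multiplication.} Fix real matrices $X,Y,Z$, and run the program exactly on $(sX,tY)$. For a multiplication gate $g$, let $a,b$ be its operands. Let $H$ be the derivative of $\langle C,Z\rangle$ with respect to an additive perturbation of the result of $g$, where $C$ is the output and the inner product is the Frobenius one. These are polynomials in $s,t$. Writing partial derivatives as subscripts, put
\[
F_g=Hab,\qquad \Phi_g(X,Y,Z)=\bigl[H\,(a_sb_t+a_tb_s)\bigr]_{s=t=0}.
\]
The form $\Phi_g$ is trilinear. We have $(ab)_{st}=a_{st}b+ab_{st}+a_sb_t+a_tb_s$. So mixed derivatives propagate through the program like first-order perturbations, with a source $a_sb_t+a_tb_s$ at each multiplication. Therefore
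\begin{equation}\label{eq:sum}
\sum_g\Phi_g(X,Y,Z)=\langle XY,Z\rangle .
\end{equation}

\emph{Accuracy bounds these forms.} We claim that
\begin{equation}\label{eq:abs}
\sum_g|\Phi_g(X,Y,Z)|\le K'\Fn X\Fn Y\Fn Z .
\end{equation}
Take $X,Y,Z$ of norm $1$. The polynomial $F_g$ is the derivative of $\langle\widehat C,Z\rangle$ with respect to the rounding error $\delta_g$, so it has degree at most $D$. Choosing the signs of the $\delta_g$ in~\eqref{eq:K} gives $\sum_g|F_g|\le K$ on $[-1,1]^2$.

By Bernstein's inequality, a complex polynomial of degree $D$ bounded by $K$ on $[-1,1]$ is bounded at $z\in\mathbb C$ by $K(|z|+\sqrt{1+|z|^2})^D\le Ke^{D|z|}$. Apply this in each variable to every combination of the $F_g$ with coefficients of modulus $1$. We obtain $\sum_g|F_g|\le e^6K$ for complex $|s|,|t|\le3/D$. Now apply Lemma~\ref{lem:factor}, first in $t$ and then in $s$:
\[
|Ha_sb_t|(0,0)\le2D^2\!\int|Ha_sb|(0,t)\,d\nu(t)\le4D^4\!\iint|F_g|\,d\nu\,d\nu .
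\]
The same bound holds for $Ha_tb_s$. Summing over $g$ proves~\eqref{eq:abs}.

In the homogeneous case $\sum_g|F_g|\le K|st|$. So every $F_g$ vanishes on both axes, and $\sum_g|(F_g)_{st}(0,0)|\le K$. If $H(0,0)=0$, then $\Phi_g(X,Y,Z)=0$. If $H(0,0)\ne0$ and one operand is nonzero at the origin, then the other vanishes on both axes, and again $\Phi_g(X,Y,Z)=0$. In the remaining case $\Phi_g(X,Y,Z)=(F_g)_{st}(0,0)$. Thus~\eqref{eq:abs} holds with $K'=K$.

\emph{Weights.} Let $E_{ij}$ be the matrix units. Give the gate $g$ the weight $\sum_{i,j,l}\Phi_g(E_{ij},E_{jl},E_{il})$. By~\eqref{eq:sum} the weights add up to $n^3$.

Suppose that the forms of a set of gates depend on $X,Y,Z$ only through their orthogonal projections on subspaces of dimensions $d_1,d_2,d_3$. Let $\alpha_{ij},\beta_{ij},\gamma_{ij}$ be the norms of the three projections of $E_{ij}$. Their squares add up to $d_1,d_2,d_3$ respectively. By~\eqref{eq:abs}, the weight of the set is at most
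\begin{equation}\label{eq:weight}
K'\sum_{i,j,l}\alpha_{ij}\beta_{jl}\gamma_{il}\le K'\Fn\alpha\Fn\beta\Fn\gamma=K'\sqrt{d_1d_2d_3}.
\end{equation}
For a single gate the dimensions are at most $2,2,1$. Hence $n^3\le2K'L$.

Finally, cut the execution into at most $Q/M+1$ segments with at most $M$ transfers each. Every value in a segment is a function of at most $2M$ values that are present at its start or loaded during it. So its gradients at the origin, with respect to $A$ and to $B$, lie in two fixed spaces of dimension at most $2M$. The gates of the segment affect the outputs only through at most $2M$ values that are stored during it or present at its end. So their linear forms $Z\mapsto H(0,0)$ also span a space of dimension at most $2M$. By~\eqref{eq:weight}, $n^3\le(Q/M+1)K'(2M)^{3/2}$.
\end{proof}

\begin{corollary}\label{cor:degree}
Fix $\tau\in(\omega,3)$. There are programs for the $n\times n$ product of size $O(n^\tau)$, error constant $O(1)$ and degree $n^{O(1)}$. Every family of programs of size $O(n^\tau)$ and error constant $n^{o(1)}$ has degree at least $n^{(3-\tau)/4-o(1)}$.
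\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:poly} with $\eta=1/n$ and a scheme of exponent below $\tau$. The second claim follows from Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
In exact arithmetic, bilinear algorithms are as fast as general programs, up to a constant factor~\cite{Str}. This fails once a bounded error constant is required: bilinear algorithms then need $\Omega(n^3)$ products, while general programs reach every exponent above $\omega$. The homogeneous case of Theorem~\ref{thm:lower} also shows that the term $\eta$ cannot be dropped from Theorem~\ref{thm:main} at a subcubic exponent, even in a normwise bound.
\end{remark}

\section{Conclusion and future work}

In the standard model, and for scaled inputs, the exponent of matrix multiplication is compatible with the classical entrywise accuracy, up to an additive term $\eps n^{-a}$. The error amplification of the scheme only affects the number of coins used to store a number. The price is a degree of at least $n^{\Omega(1)}$. No choice of scheme, isotropy or linear change of basis can therefore achieve the same result.

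These results concern complexity, and we do not claim that the programs are practical. Their overhead is a factor $\log^3n$ with a large constant. We do not know whether a constant overhead is possible. It also remains to find the right power of $D$ in Theorem~\ref{thm:lower}, and to decide whether polynomial degree can be combined with the mild condition $\eps\le c/\log^2n$.

\end{document}
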